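# One Reduction from Vertex Cover for Single Robust Observability of Structured Networks

Claude

*Autonomous unpublished manuscript*

### Abstract

Liu, Pequito, Kar, Sinopoli and Aguiar asked for the fewest dedicated sensors, at most one per state, that keep a directed network structurally observable after (i) the loss of any one sensor, or (ii) the loss of any one link, self-loops included. Their main result is that both problems are NP-hard. We prove both statements at once, using only the classical graph test for structural observability and the hardness of vertex cover. From a graph with $m$ edges, minimum degree at least two and vertex cover number $\tau$, we build one network on which both problems have optimum exactly $2m+\tau$. The identity also holds when the two directions of a link fail together, and it rules out polynomial-time approximation schemes unless P = NP. We then treat the extension of a given observable placement to one that tolerates a single sensor failure, or a single directed link failure. An unweighted covering problem, different from the original ones, describes this task exactly and gives the harmonic approximation ratios of Liu et al. in cubic time.

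## 1 INTRODUCTION

A sensor placement of minimum size has no spare capacity, so one fault can hide part of a network's state. Consider the linear time-invariant system

$$\dot x(t)=Ax(t),\qquad y(t)=\mathbb I_n(F)\,x(t),\qquad x(t)\in\mathbb R^n, \tag{1}$$

where only the zero pattern of $A$ is known, and $\mathbb I_n(F)$ consists of the rows of the identity matrix indexed by the set $F$ of measured states. The goal is a smallest $F$ that keeps (1) structurally observable in one of two scenarios:

**$P_s$** any one sensor may be lost;

**$P_l$** any one link may be lost.

Liu et al. [1] state that both problems are NP-hard (Theorems 3 and 6 there). This pair of statements is the main result that we reprove.

*Related Work*

We quote controllability results in their dual form. The graph test for structural observability goes back to Lin [2] and to Shields and Pearson [3]. Without failures, a minimum placement can be found in polynomial time [4].

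In [1], each scenario has its own reduction from set covering, analyzed by describing the tips of all minimum path and cycle decompositions. We borrow from [1] the idea that a vulnerable self-loop can encode a covering constraint. We cannot reuse the two networks because, as specified there, their optima do not depend on the size of a minimum cover (Section 5.3).

For sensor failures, Wang and Dong [5] give a $3/2$-approximation. They attribute NP-hardness and earlier constant ratios to Poças, Pequito and Ramos [6]. We know [6] only through that account, which concerns actuator failures, and so cannot compare our argument with its proof. Among related problems, Bentert et al. [7] observe that finding a fault-tolerant basis is NP-hard for graphic matroids. Hommelsheim, Mühlenthaler and Schaudt [8] relate set covering to adding edges that protect a perfect matching. Their mechanism, in which a vulnerable matching edge is rescued through one of several robust blocks, is close in spirit to our treatment of links.

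The extension of a given placement by set covering was proposed in [1]. Alternating paths are used to find back-ups for a failed actuator by Guo et al. [9], who obtain a hitting set problem, and also in [5]. We use the same device for both sensors and links. ∘

Our main contribution is a single network that settles both scenarios. Its lower bound is a pigeonhole count, and its upper bound is an explicit assignment. No path and cycle decompositions, matroids or characterizations of minimum placements are needed. Independently of the hardness proof, we also give a short treatment of the extension step of [1].

Section 2 states the problems and Section 3 recalls the graph test. Section 4 contains the results, which are proved in the Appendix. Section 5 gives examples and a comparison with [1], and Section 6 concludes.

## 2 PROBLEM FORMULATION

Let $\bar A\in\{0,\star\}^{n\times n}$ be the pattern of $A$, where the entries $\star$ are independent parameters. The *state digraph* has vertex set $X=\{x_1,\dots,x_n\}$ and a *link* $(x_i,x_j)$ whenever $[\bar A]_{j,i}=\star$. As in [1], self-loops are links. A set $F\subseteq X$ is *feasible* if (1) is observable for some values of the parameters.

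A *sensor failure* removes one state from $F$. A *directed link failure* removes one link. An *undirected link failure* removes two opposite links $(x,y)$ and $(y,x)$ together; for $x=y$ it removes a self-loop. A feasible set is *robust* to a type of failure if feasibility survives every single failure of that type.

$\mathcal P_s$: Given $\bar A$, find a smallest set that is robust to sensor failures.

$\mathcal P_l$: Given $\bar A$, find a smallest set that is robust to directed link failures.

The *undirected variant* of $\mathcal P_l$ uses undirected link failures instead. Its input is still an arbitrary pattern, not necessarily a symmetric one.

## 3 PRELIMINARIES AND TERMINOLOGY

Write $N(x)=\{y:(x,y)\text{ is a link}\}$ for the set of successors of $x$, and $N(W)=\bigcup_{x\in W}N(x)$.

**Theorem 1** ([2], [3]). *A set $F\subseteq X$ is feasible if and only if*

*(a) every state has a directed path, possibly of length zero, to a state of $F$; and*

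*(b) there is an injection $\mu:X\setminus F\to X$ with $\mu(x)\in N(x)$ for all $x\in X\setminus F$.* □

Condition (b) says that the unmeasured columns of $A$ are generically independent. This is the usual rank condition when the sensors are dedicated.

Call a nonempty set $W\subseteq X$ *closed* if $N(W)\subseteq W$, and *deficient* if $|N(W)|<|W|$. By (a) and (b), respectively,

$$\text{a feasible set meets every closed set and every deficient set.} \tag{2}$$

A *vertex cover* of a loopless undirected graph $G$ is a set of vertices that meets every edge. Computing its minimum size $\tau(G)$ is NP-hard [10]. We allow parallel edges. Deleting isolated vertices and doubling every edge preserves $\tau(G)$, so the problem remains NP-hard when all degrees are at least two.

## 4 MAIN RESULTS

### 4.1 Robustness with respect to sensor or link failure

Let $G=(V,E)$ be a loopless graph with $m\ge1$ edges and all degrees $d(v)\geq 2$. The state digraph $\mathcal D_G$ has $5m$ states:

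- a *port* $(v,e)$ for each edge $e$ and each of its two ends $v$;
- a state $e$ for each edge $e$;
- a set $S_v$ of $d(v)$ states for each vertex $v$.

Let $P_e$ be the set of the two ports of the edge $e$, and let $P_v$ be the set of the $d(v)$ ports at the vertex $v$. The links are given by

$$N(x)=P_e\ \ (x\in P_e),\qquad N(e)=P_e\cup\{e\},\qquad N(x)=P_v\ \ (x\in S_v). \tag{3}$$

The idea is that, in (b), the states of $S_v$ use up all the ports at $v$ unless one of these states is measured. A failure at the edge $e$ creates a demand for one of its two ports, so one of its two ends must pay for a sensor.

**Theorem 2.** *For each of the three types of failure, the smallest robust set of $\mathcal D_G$ has exactly $2m+\tau(G)$ elements. Hence $\mathcal P_s$, $\mathcal P_l$ and the undirected variant of $\mathcal P_l$ are NP-hard.* □

**Corollary 1.** *Unless P = NP, none of these problems has a polynomial-time approximation scheme, even when every state has at most three successors.* □

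### 4.2 Extension of a given placement

The two-step method of [1] first chooses a feasible set $F$ and then adds sensors to it. Fix either sensor failures or directed link failures, and let $q$ be the number of failures that destroy the feasibility of $F$. If $q=0$, nothing needs to be added. Put $H(q)=1+\frac12+\dots+\frac1q$.

**Theorem 3.** *Let $F$ be feasible and $q\ge1$. In $\mathcal O(n^3)$ time one can construct a family $\mathcal Q$ of at most $2q$ subsets of $X\setminus F$ such that, for every $B\subseteq X\setminus F$,*

$$F\cup B\text{ is robust}\iff B\text{ meets every member of }\mathcal Q.$$

*If such a set $B$ exists, the greedy algorithm finds one in $\mathcal O(n^3)$ time whose size is at most $H(q)$ times the minimum.* □

In particular, $|F\cup B|$ is within a factor $H(q)$ of the size of a smallest robust set containing $F$. For sensors $q\le|F|$, and for links $q$ is the number of sensitive links of [1]. We thus obtain the ratios stated in Theorems 5 and 8 of [1], where building the covering instances takes $\mathcal O(n^5)$ and $\mathcal O(n^6)$ time, respectively.

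## 5 ILLUSTRATIVE EXAMPLE

### 5.1 The reduction

Let $G$ be the triangle on $\{1,2,3\}$. Then $\mathcal D_G$ has 15 states, and its six ports form a feasible set. Suppose that only the ports are measured, and let $e=\{1,2\}$.

If a port of $e$ loses its sensor, that port and the four states of $S_1\cup S_2$ compete for the four ports of $P_1\cup P_2$. If instead the self-loop at $e$ fails, the state $e$ and the same four states compete for the same four ports. One more sensor in $S_1$ or $S_2$ resolves both conflicts. A sensor in each of $S_1$ and $S_2$ serves all three edges, and the optimum is $6+2=8$.

### 5.2 The extension step

Take three states $z,u,w$ with links $(z,u)$, $(u,u)$ and $(u,w)$, and let $F=\{w\}$. The loss of $(z,u)$ requires a sensor at $z$. The loss of $(u,w)$ makes $\{z,u\}$ deficient and $\{u\}$ closed. Hence both $z$ and $u$ must be added.

### 5.3 Discussion of Results

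The last example shows why Theorem 3 allows two constraints per failure. Under Definition 9 of [1], the state $z$ is a completion for both sensitive links. The covering problem of Theorem 7 there then returns $\{z,w\}$, which leaves $u$ unobservable when $(u,w)$ fails.

We also explain why a new reduction is needed. Consider the digraphs defined by the matrix entries listed in the Appendix of [1], for $k$ sets that together cover $p$ elements.

In the digraph for sensors, each element points to the sets containing it. Each set has a self-loop and points to a hub $h$. Three further states $a,b,c$ point to $h$, and $h$ points to $a$ and $b$. The $p$ elements together with $a,b,c$ are always robust. Indeed, every state reaches both $a$ and $b$, and the self-loops and $h\mapsto a$ give an injection that leaves $h$ unused as an image. If $a$, $b$ or $c$ loses its sensor, it takes $h$. If an element does, it takes one of its sets, which takes $h$. Conversely, the $p+k+3$ states other than $h$ have only $k+1$ successors, so $p+2$ sensors must survive any failure. The optimum is therefore always $p+3$.

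In the digraph for links, each of the $2k$ set states has just one outgoing link besides its self-loop. These states must be measured, and so must the two sinks. These $2k+2$ sensors suffice. Each element has a self-loop and at least two links to set states, and each of the two remaining states points to both sinks. Again the optimum does not depend on the size of a minimum cover.

## 6 CONCLUSIONS AND FURTHER RESEARCH

On the network (3), sensor failures and link failures both lead to the vertex cover problem, so one argument proves both hardness theorems of [1]. The network is neither symmetric nor strongly connected, and we make no claim about those classes. Theorem 3 does not cover undirected link failures, which can disturb two states at once. It would be interesting to treat them as briefly, and to close the gap between Corollary 1 and the ratio $3/2$ of [5].

## 7 APPENDIX

*Proof of Theorem 2:*

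**A robust set gives a cover.** Let $F$ be robust, and let $e$ be an edge with ends $u,v$. The set $W=S_u\cup S_v$ has exactly $|W|$ successors, namely $P_u\cup P_v$, and these include $P_e$. So adding to $W$ any further state whose successors lie in $P_e$ gives a deficient set. Now apply (2) after a failure.

- *Sensor failures.* The pair $P_e$ is closed and must keep a sensor after any loss, so $P_e\subseteq F$. For $x\in P_e$, the feasible set $F\setminus\{x\}$ meets the deficient set $W\cup\{x\}$. Hence $F$ meets $W$.
- *Link failures, directed or undirected.* A port becomes a closed singleton when its link to the other port of $e$ fails, so $P_e\subseteq F$. When the self-loop at $e$ fails, $W\cup\{e\}$ is deficient. Hence $F$ meets $W\cup\{e\}$.

In all cases $F$ contains the $2m$ ports and meets $S_u\cup S_v\cup\{e\}$ for every edge $e$ with ends $u,v$. Replace each sensor in a set $S_v$ by $v$, and each sensor at a state $e$ by one end of $e$. The result is a vertex cover of size at most $|F|-2m$.

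**A cover gives a robust set.** Let $C$ be a vertex cover. Let $F$ consist of all ports and one state $s_v\in S_v$ for each $v\in C$, so that $|F|=2m+|C|$.

Every state has links to at least two ports. After any one failure it still has a link to a measured port, so (a) holds.

For (b), map each state $e$ to itself and each $S_v$ bijectively onto $P_v$. This is an injection on all states other than ports, so $F$ is feasible. The bijections are arbitrary, and we choose them according to the failure.

1. If the sensor at some $s_v$ fails, or only links between ports fail, any choice works.
2. If a link from $S_v$ to $P_v$ fails, choose a bijection that avoids it. This is possible because $d(v)\geq2$.
3. Otherwise, for some edge $e$, the sensor at a port $x\in P_e$ fails or the self-loop at $x=e$ fails. Take an end $v\in C$ of $e$ and a bijection that sends $s_v$ to $(v,e)$. The state $s_v$ is measured and needs no image, so assign $(v,e)$ to $x$ instead.

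Undirected failures are included, since two distinct opposite links occur only between ports. Thus $F$ is robust to all three types of failure.

The optimum is therefore $2m+\tau(G)$. Since $\mathcal D_G$ is built in polynomial time, the three problems are NP-hard. ∎

*Proof of Corollary 1:* Vertex cover on cubic graphs has no polynomial-time approximation scheme unless P = NP [11]. For cubic $G$, each state of $\mathcal D_G$ has at most three successors, and $m\le3\tau$, where $\tau=\tau(G)$. The preceding proof turns a robust set of size at most $(1+\varepsilon)(2m+\tau)$ into a cover of size at most $\tau+\varepsilon(2m+\tau)\le(1+7\varepsilon)\tau$. ∎

*Proof of Theorem 3:*

**The family.** Fix an injection $\mu$ as in (b) for $F$. The loss of a sensor of $B$, or of a link leaving a state of $F$, does no harm. Every other failure is the loss of the sensor at some $u\in F$, or of a link leaving some $u\notin F$. Let $F'$ be the surviving part of $F$, and let $N'$ denote successors after the failure. Put $Y=X\setminus(F\cup\{u\})$. Then $X\setminus F'=Y\cup\{u\}$, and $\mu$ is still valid on $Y$.

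Let $R$ be the set of states reachable from $u$ after the failure, including $u$. Every state still reaches $F'$ or $u$. Hence (a) holds for $F'\cup B$ if and only if $F'\cup B$ meets $R$.

Let $K$ be the set of last terms of sequences of distinct states $u=y_0,y_1,\dots,y_j$, with $j\ge0$, in which $y_{i+1}\in Y$ and $\mu(y_{i+1})\in N'(y_i)$ for all $i<j$. Reassigning $\mu(y_{i+1})$ to $y_i$ along such a sequence gives an injection on $(Y\cup\{u\})\setminus\{y_j\}$ with image $\mu(Y)$. So (b) holds for $F'\cup B$ whenever $B$ meets $K$. There are two cases.

- If $|N'(K)|<|K|$, then (b) also requires $B$ to meet $K$, because $K\cap F'=\emptyset$.
- Otherwise, since $N'(K)\cap\mu(Y)=\mu(K\setminus\{u\})$ has only $|K|-1$ elements, some $y_j\in K$ has a successor outside $\mu(Y)$. This completes the injection, so (b) holds for every $B$.

For each failure, record $R\setminus F$ if $R\cap F'=\emptyset$, and record $K\setminus F$ if $|N'(K)|<|K|$. Then $F\cup B$ is robust exactly when $B$ meets all recorded sets. Taking $B=\emptyset$ shows that only the $q$ harmful failures record anything. Let $\mathcal Q$ consist of the recorded $K$-sets and one copy of each inclusion-minimal recorded $R$-set.

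**The $R$-sets in $\mathcal Q$ are disjoint.** For sensors, a state in the recorded $R$-set of $u$ reaches $F$ only at $u$, and this determines $u$.

For links, let $R_1,R_2$ be recorded for distinct links $\ell_1,\ell_2$ with tails $u_1,u_2$. In the original digraph, $\ell_i$ is the only link leaving $R_i$, and $R_i\cap F=\emptyset$. If the two sets share a state, a simple path from that state to $F$ uses both links, say $\ell_1$ first. Then $u_1\in R_2$. Also $u_2\notin R_1$, since the path continues from $u_2$ to $F$ without $\ell_1$. Paths from $u_1$ inside $R_1$ therefore avoid $\ell_2$ and stay in $R_2$, so $R_1\subseteq R_2$. Thus distinct minimal sets are disjoint.

**The ratio.** The greedy algorithm repeatedly takes a state lying in the most members not yet met. If every state lies in at most $q$ members, its ratio is at most $H(q)$ [12]. Otherwise, by disjointness, its first choice lies in $q$ of the $K$-sets, hence in all of them, and in one $R$-set. Each later choice meets one new $R$-set. The algorithm then uses one state per $R$-set, which is optimal.

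**The running time.** Bipartite matching finds $\mu$ in $\mathcal O(n^3)$ time. A harmful link must have the form $(x,\mu(x))$ or belong to a fixed forest of paths leading to $F$. So in either scenario at most $2n$ failures need to be examined. For each, two graph searches find $R$ and $K$ in $\mathcal O(n^2)$ time. Comparing the $R$-sets and running at most $n$ greedy rounds take $\mathcal O(n^3)$ time in total. ∎
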